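# Detection and Recovery Thresholds for Orthogonal Dictionaries Built from Random Householder Reflections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse data $Y=VX$ whose dictionary $V$ is a product of $m$ independent random Householder reflections of $\mathbb R^n$, and ask when this structure stops being visible in the data. We show that the data become indistinguishable from those of a uniformly random orthogonal dictionary at $m=\frac14n\log n$, whatever the number of samples. This is half the mixing time of $V$ itself. We find the exact limiting total variation distance in the critical window in two regimes. With $o(n)$ samples, the sum of the entries of $Y$ gives an optimal test, and with a large enough multiple of $n$ samples it does not. We then show that recovery of $V$ fails slightly earlier, at $m=\frac14n\log(n/\log n)+O(n)$. At all sparsity levels but one, a polynomial-time algorithm reaches this threshold, and it needs only $O(n\log^3n)$ samples when $m=O(n)$.

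## 1 Introduction

Structured orthogonal dictionary learning starts from a data matrix $Y\in\mathbb R^{n\times p}$ and looks for a factorization $Y=VX$, with $X$ sparse and $V$ a product of $m$ Householder reflections [1, 4]. The number $m$ is meant to be small. How large can it be before the data look as if the dictionary had no structure at all?

Three features of the work of Dash and Siripuram [1] lead to this question:

1. Their experiments draw the reflections at random and follow the error as $m$ grows, while their guarantee covers $m=1$.
2. Their estimator uses only first moments, beginning with the sum of all entries of $Y$. They find it most useful when $p$ is much smaller than $n$.
3. Their error measure is $\|V-\hat V\|_F$, with no minimization over the order of the columns. In their model, permuting the columns of $V$ leaves the law of $Y$ unchanged. The order must therefore be inferred from the Householder structure.

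Two answers suggest themselves. One is $m=n$, since every orthogonal matrix is a product of at most $n$ reflections. The other is $m=\frac12n\log n$, the mixing time of random reflections found by Porod [5]. We show that the answer is $\frac14n\log n$, and we compute the shape of the transition. We then locate the point at which $V$ can no longer be recovered, and give an algorithm that works up to that point.

## 2 Problem formulation and result summary

We use the model of [1]. The entries of $X\in\mathbb R^{n\times p}$ are independent. Each is $0$ with probability $1-\theta$ and is otherwise uniform on $[1,2]$. Their mean is $\theta\mu$ with $\mu=3/2$, and we write $\sigma^2$ for their variance. The dictionary is
$$V=H_1H_2\cdots H_m,\qquad H_t=I-2u_tu_t^{\mathsf T},$$
where the $u_t$ are independent normalized standard Gaussian vectors.

Let $U$ be Haar distributed on $O(n)$ and let $P$ be a uniform permutation matrix. The matrices $X,V,U,P$ are independent. We fix $\theta\in(0,1)$ and let $n\to\infty$. Put
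$$\rho=(1-2/n)^m,\qquad \tau=n\rho^2,\qquad p_0=\Big\lceil\frac{2n}{\theta(1-\theta)}\Big\rceil .$$
Then $\mathbb EV=\rho I$, and $\tau=(1+o(1))ne^{-4m/n}$ when $m=O(n\log n)$.

We write $d_{TV}$ for the total variation distance between laws and $\mathbf 1$ for an all-ones vector. With $\Phi$ the standard normal distribution function, let
$$\Psi(v)=d_{TV}\big(N(0,1),N(\sqrt v,1)\big)=2\Phi(\sqrt v/2)-1 .$$

We address three questions:

1. How large is $\Delta(m,p)=d_{TV}(VX,UX)$, the best advantage of any test for Householder structure?
2. When are first moments enough to attain it?
3. For which $m$ can $\|V-\hat V\|_F$ be made small, and at what cost?

Section 4 answers the first two questions and Section 5 treats the third. The thresholds are as follows.

| Task | Possible until $m$ reaches | Source |
|---|---|---|
| Recover $V$ from $Y$ | $\frac14n\log n-\frac14n\log\log n+O(n)$ | Theorems 3 and 4 |
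| Detect the structure from $Y$ | $\frac14n\log n+O(n)$ | Theorem 2 |
| Detect the structure from $V$, ignoring $\det V$ | $\frac12n\log n+O(n)$ | Porod [5] |

## 3 Prior work

Products of a few reflections were proposed as fast dictionaries by Rusu, González-Prelcic and Heath [4]. The recovery guarantees in [1, 2, 3] concern a single unknown reflection.

For unstructured dictionaries, Spielman, Wang and Wright [14] identified the rows of $X$ as the sparsest vectors in the row space of $Y$. Lemma 6 is a version of their observation. Schramm and Steurer [17] learn orthogonal dictionaries from $\tilde O(n^3)$ samples. Auddy and Yuan [18] show that about $n^2$ samples suffice for efficient independent component analysis, with a matching low-degree lower bound over their class of sources. Algorithm 2 uses the tensor power method [15], whose behavior from a good initial guess is studied in [16]. Here the reflections themselves supply the initial guess, and its correlation with the truth may be as small as order $\sqrt{\log n/n}$.

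The closest earlier result is Porod's cutoff theorem [5]. Related cutoffs are known for random rotations [6, 7] and for Brownian motion on compact symmetric spaces [8]. Partial observations of a chain can mix sooner than the chain does. See [19] for card shuffling, and the account in [20, §2.4] of work by Pillai, Smith and Vaikuntanathan on Kac's walk. Our observer loses only the order of the columns. To our knowledge, the walk on this quotient of $O(n)$ has not been studied.

We use the Fourier method of Diaconis and Shahshahani [9]. As in Teyssier's work [10], the limit is determined by representations of bounded degree. Lemma 5 is the second-moment argument behind small subgraph conditioning [11], and the use of second moments to rule out estimation follows [21]. For matrices with independent entries, analogues of our problems are the lognormal limit of random permanents [12] and Gaussian planted matching [13].

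## 4 Detection for the random Householder dictionary

Since $PX$ has the same law as $X$, the data can reveal at most $VP$, the dictionary with its columns shuffled. We begin with this matrix.

**Theorem 1.** (*Cutoff for the unordered dictionary*) Let $m=\frac14n\log n+cn+o(n)$ with $c\in\mathbb R$ fixed, so that $\tau\to e^{-4c}$. Then
$$d_{TV}(VP,U)=\Psi\Big(e^\tau-1-\frac{\tau^2}2\Big)+o(1).$$

The argument of $\Psi$ is $\sum_{k\ge1,\,k\ne2}\tau^k/k!$. The $k$th term comes from summing a polynomial of degree $k$ over all entries of the matrix. The term $k=2$ is absent because the squared entries of an orthogonal matrix always sum to $n$.

**Theorem 2.** (*Detection from data*)

1. Let $m$ be as in Theorem 1 and $1\le p=o(n)$. Then
$$\Delta(m,p)=\Psi(\beta_p\tau)+o(1),\qquad \beta_p=\frac{p\theta^2\mu^2}{\sigma^2+p\theta^2\mu^2}.$$
Algorithm 1 attains this advantage in $O(np)$ operations.
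2. Let $m$ be as in Theorem 1 and $p\ge p_0$. Then
$$\Delta(m,p)=\Psi(e^\tau-1-\tau^2/2)+o(1).$$
3. For every sequence $p\ge1$, we have $\Delta(m,p)\to1$ if $m/n-\frac14\log n\to-\infty$, and $\Delta(m,p)\to0$ if $m/n-\frac14\log n\to+\infty$.

> **Algorithm 1** Testing for Householder structure
>
> **Input:** $Y,m,\theta$
>
> **Output:** "Householder" or "Haar"
>
> 1. Set $T=\mathbf 1^{\mathsf T}Y\mathbf 1/\|Y\mathbf 1\|_2$.
> 2. Return "Householder" if $T>\sqrt{\beta_p\tau}/2$, and "Haar" otherwise.

After normalization, the statistic with which [1] begins is thus an asymptotically optimal test throughout the range $p=o(n)$. One column already reaches the threshold $\frac14n\log n$. Further data only change the profile inside the window. For example, at $\tau=4$ the best advantage is about $0.683$ when $1\ll p\ll n$, and about $0.999$ when $p\ge p_0$.

**Remark:** Parts 1 and 3 remain true if independent Gaussian noise of fixed variance is added to the entries of $Y$. By rotation invariance the noise can be added to $X$ instead, and the same proofs apply with $\sigma^2$ increased by the noise variance.

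## 5 Recovery for the random Householder dictionary

Let $m_*=\frac14n\log(n/\log n)$, the point at which $\tau\sim\log n$. The estimate $\hat V=0$ has squared error $n$.

**Theorem 3.** (*Recovery threshold*) Fix $\varepsilon>0$.

1. If $m\ge m_*+\varepsilon n$, then $\mathbb E\|V-\hat V\|_F^2\ge(1-o(1))n$ for every estimator $\hat V(Y)$ and every $p$.
2. If $m\le m_*-(\frac14\log2+\varepsilon)n$ and $p\ge p_0$, then some estimator has $\mathbb E\|V-\hat V\|_F^2=o(n)$.

The estimator in part 2 uses exhaustive search. Giving up a further $O(n)$ reflections allows exact recovery in polynomial time. Set $\kappa=\frac92\theta(1-\theta)(5-9\theta)$.

**Theorem 4.** (*Efficient exact recovery*) Let $\theta\ne5/9$. There are constants $C_0$ and $C_1=C_1(\theta)$ with the following property. If $m\le m_*-C_0n$, then Algorithm 2 returns $V$ and $X$ exactly with probability $1-o(1)$. It uses
$$p=O\big(n\,e^{4m/n}\log^3n\big)$$
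columns and $O(n^2p+n^4)$ arithmetic operations.

> **Algorithm 2** Recovering $V$ and $X$
>
> **Input:** $Y,m,\theta$
>
> **Output:** $\hat V,\hat X$
>
> 1. Set $N=\lceil C_1n\rho^{-2}\log^2n\rceil$ and $w_i=e_i$ for $i=1,\dots,n$.
> 2. Repeat $\lceil2\log_2n\rceil$ times:
>    - From $N$ fresh triples of columns, form the vectors $z=2y-y'-y''$.
>    - Replace each $w_i$ by $(\kappa N)^{-1}\sum_z\langle w_i,z\rangle^2z$, normalized.
> 3. Take $p_0$ fresh columns $y_j$, with average $\bar y$. Set $J_i=\{j:\langle w_i,y_j-\bar y\rangle+\theta\mu<1/2\}$.
> 4. Let $\hat v_i$ be the normalized projection of $w_i$ onto $\{y_j:j\in J_i\}^\perp$.
> 5. Set $\hat V=[\hat v_1,\dots,\hat v_n]$ and $\hat X=\hat V^{\mathsf T}Y$.

In particular, nearly linearly many samples suffice for $m=Cn$ with any fixed $C$. For $C\ge1$, such products already range over a whole component of $O(n)$.

**Remark:** We do not locate the recovery threshold inside the interval of length $\frac14n\log2$ left by Theorem 3. We also do not determine the detection profile when $p$ is proportional to $n$ and below $p_0$, and we do not claim that the sample size in Theorem 4 is optimal.

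## 6 Proofs and other details

### 6.1 Characters of the orthogonal group

We use the following classical facts [22, 23], together with Pieri's rule and Cauchy's identity.

**(F1)** The irreducible representations of $O(n)$ are real. They are $W_\lambda$ and $W_\lambda\otimes\det$, where $\lambda$ is a partition with fewer than $n/2$ rows, together with (for even $n$) representations whose characters vanish where $\det=-1$. Each $W_\lambda$ is contained in the Schur module $\mathbb S_\lambda(\mathbb R^n)$. Write $\chi_\lambda$ and $d_\lambda$ for its character and dimension. Sums over $\lambda$ run over these partitions.

**(F2)** Let $\mathcal T_k\subset(\mathbb R^n)^{\otimes k}$ be the traceless tensors, those killed by contracting any two positions. For $n>2k$, the space $\mathcal T_k$ is the sum over $|\lambda|=k$ of $\mathrm{syt}(\lambda)$ copies of $W_\lambda$. Here $\mathrm{syt}(\lambda)$ counts standard Young tableaux. For fixed $\lambda$ of size $k$, we have $d_\lambda\sim\mathrm{syt}(\lambda)n^k/k!$.

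**(F3)** The tensors invariant under an orthogonal group are spanned by products of identity matrices placed along perfect matchings of the positions.

Let $r_\lambda=\chi_\lambda(H)/d_\lambda$ for a reflection $H$. By Schur's lemma, the expectation of $V$ in the three types of representation in (F1) is $r_\lambda^mI$, $(-r_\lambda)^mI$ and $0$, respectively. These ratios also underlie [5], and we recall their computation.

**Lemma 1.** $\displaystyle r_\lambda=\prod_{j:\lambda_j>0}\frac{n-2j}{n-2j+2\lambda_j}$.

*Proof.* For $j\le\lfloor(n-1)/2\rfloor$, put $a_j^0=n/2-j$ and $a_j=a^0_j+\lambda_j$. Let
$$A=\prod_{i<j}\frac{a_i^2-a_j^2}{(a_i^0)^2-(a_j^0)^2},\qquad B=\prod_j\frac{a_j}{a_j^0}.$$
Weyl's formula gives $\chi_\lambda=\det[\sin a_j\phi_i]/\det[\sin a_j^0\phi_i]$ in terms of the rotation angles $\phi_i$. This holds on $SO(n)$ for odd $n$, and on the component $\det=-1$ for even $n$.

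For odd $n$, all angles of $-H$ equal $\pi$. Letting $\phi_i\to\pi$ gives $\chi_\lambda(-H)=(-1)^{|\lambda|}A$, so $\chi_\lambda(H)=A$. The dimension formula gives $d_\lambda=AB$.

For even $n$, letting $\phi_i\to0$ gives $\chi_\lambda(H)=AB$, while $d_\lambda=AB^2$. In both cases $r_\lambda=1/B$. ∎

It follows that
$$0<r_\lambda\le\prod_j(1+2\lambda_j/n)^{-1},\qquad r_\lambda^m=(1+o(1))\rho^{|\lambda|},\tag{1}$$
where the second statement is for fixed $\lambda$ and $m=O(n\log n)$.

### 6.2 A bound on the Fourier tail

Let $F=\operatorname{tr}P$ be the number of fixed points of $P$. For $x\ge0$, define
$$A_\lambda(x)=d_\lambda r_\lambda^{2m}\,\mathbb E\big[\chi_\lambda(P)(1+\det P)e^{xF}\big].$$

**Lemma 2.** Let $\frac15n\log n\le m\le n\log n$ with $n$ large. Then $V$ has a square-integrable density with respect to Haar measure, and $A_\lambda(x)\ge0$. For $s\in\{1,2\}$, uniformly in $K\ge0$ and $x\ge0$,
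$$\sum_{|\lambda|\ge K}A_\lambda(x)\le\big(2s^{-K}+o(1)\big)\exp\Big(e^{x+(1+o(1))s\tau}+O(\tau^2)\Big).$$

*Proof.* Let $\varphi$ be a function on the symmetric group $\mathfrak S_n$ that is both pointwise nonnegative and a nonnegative combination of characters. Examples are $(1+\det P)e^{xF}$ and the regular character. Write $\langle\psi\rangle=\mathbb E[\psi(P)\varphi(P)]$. On characters, $\langle\cdot\rangle$ is nonnegative, and so it is monotone under inclusion of representations.

Let $s_\nu$ be the character of $\mathbb S_\nu(\mathbb R^n)$ and $h_k$ that of $\mathrm{Sym}^k\mathbb R^n$. Put $B_k(P)=\sum_{|\nu|=k}s_\nu(I)s_\nu(P)$. Cauchy's identity gives
$$\sum_kz^kB_k(P)=\det(I-zP)^{-n}=\prod_{\text{cycles }C\text{ of }P}(1-z^{|C|})^{-n}.\tag{2}$$
In particular, $B_k(P)\ge0$.

*Short rows.* Put $\omega_k=(1+2k/n)^{-2m}$. For $k\le n^{9/10}$, the inequality $\log(1+y)\ge y-y^2/2$ gives $\omega_k\le q^k$, where
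$$q=\exp\big(-(4m/n)(1-n^{-1/10})\big)=(1+o(1))\rho^2.$$

*Long rows.* We claim that
$$\eta:=\sum_{k>n^{9/10}}\omega_k\,h_k(I)^2\to0,\qquad\text{where } h_k(I)=\binom{n+k-1}k .$$
For $n^{9/10}<k\le n$, we have $\omega_k\le e^{-2mk/n}\le n^{-2k/5}$ and $h_k(I)\le(2en^{1/10})^k$. The $k$th term is then at most $(4e^2n^{-1/5})^k$.

For $k>n$, we have $h_k(I)\le(e(1+k/n))^n\le(1+2k/n)^{2n}$. These terms sum to at most $\frac n2\int_3^\infty y^{4n-2m}dy\to0$. This proves the claim.

*Combining the two.* Suppose the rows of $\lambda$ longer than $n^{9/10}$ have lengths $k_1,\dots,k_j$, and let $\nu$ consist of the other rows. By Pieri's rule, $W_\lambda\subset\mathbb S_\nu\otimes\bigotimes_i\mathrm{Sym}^{k_i}$. With (1), this gives
$$d_\lambda r_\lambda^{2m}\langle\chi_\lambda\rangle\le q^{|\nu|}\Big(\prod_i\omega_{k_i}h_{k_i}(I)\Big)\,s_\nu(I)\Big\langle s_\nu\prod_ih_{k_i}\Big\rangle .$$
The right side is nonnegative for every partition $\nu$, so we may sum it over all $\nu$ of size $k$. Since $B_k\varphi\ge0$ and $|h_{k_i}(P)|\le h_{k_i}(I)$, that sum is at most $q^k\langle B_k\rangle\prod_i\omega_{k_i}h_{k_i}(I)^2$. Separating $j=0$ from $j\ge1$ gives
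$$\sum_{|\lambda|\ge K}d_\lambda r_\lambda^{2m}\langle\chi_\lambda\rangle\le\sum_{k\ge K}q^k\langle B_k\rangle+\frac\eta{1-\eta}\sum_{k\ge0}q^k\langle B_k\rangle\le\big(s^{-K}+o(1)\big)\big\langle\det(I-sqP)^{-n}\big\rangle .$$

For the regular character, this says that $\sum d_\lambda^2r_\lambda^{2m}<\infty$. The density therefore exists by Plancherel's theorem.

Now take $\varphi=(1+\det P)e^{xF}\le2e^{xF}$. There are at most $n/2$ cycles of length at least two. So for $0\le z\le1/2$, the product in (2) is at most $\exp(nzF/(1-z)+n^2z^2)$. The lemma follows from
$$\mathbb Ee^{yF}=\sum_{j\le n}\frac{(e^y-1)^j}{j!}\le\exp(e^y)\qquad(y\ge0).\qquad∎$$

Let $f$ be the density of $V$, and let $g(W)=\mathbb Ef(WP)$ be the density of $VP$. Orthogonality of characters gives
$$\Gamma(Q):=\int f(W)f(WQ)\,dW=(1+\det Q)\sum_\lambda d_\lambda r_\lambda^{2m}\chi_\lambda(Q),\qquad\|g\|_2^2=\mathbb E\Gamma(P)=\sum_\lambda A_\lambda(0).\tag{3}$$

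### 6.3 A central limit theorem

In Sections 6.3–6.5, unless stated otherwise, $m$ is as in Theorem 1 and $\tau$ also denotes its limit. Tensor orders are fixed as $n\to\infty$.

Let $\Pi$ be the orthogonal projection onto traceless tensors. For a set $\gamma$ of disjoint pairs of positions, let $C_\gamma$ contract those pairs. Its adjoint $C_\gamma^*$ inserts identity matrices.

**Lemma 3.** For large $n$, the space $(\mathbb R^n)^{\otimes k}$ is the direct sum of the spaces $C_\gamma^*\mathcal T_{k-2|\gamma|}$. Spaces with different $|\gamma|$ are orthogonal. The component $w_{(j)}$ of a tensor $w$ in the sum of the spaces with $|\gamma|=j$ satisfies
$$n^j\|w_{(j)}\|^2=(1+O(1/n))\sum_{|\gamma|=j}\|\Pi C_\gamma w\|^2 .$$

*Proof.* The spaces span by induction on $k$, because $\mathcal T_k^\perp$ is spanned by the ranges of the $C_\gamma^*$ with $|\gamma|=1$. Spaces with different $|\gamma|$ share no irreducible constituent by (F2), so they are orthogonal.

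Each map $n^{-j/2}C_\gamma^*$ with $|\gamma|=j$ is an isometry. Let $\gamma\ne\gamma'$ have size $j$, and let $z,z'$ be traceless. In $\langle C_\gamma^*z,C_{\gamma'}^*z'\rangle$, each cycle of $\gamma\cup\gamma'$ contributes a factor $n$, and there are at most $j-1$ cycles. Each path either joins a position of $z$ to a position of $z'$, or joins two positions of one tensor and gives zero. The inner product is therefore at most $n^{j-1}\|z\|\|z'\|$ in absolute value.

Thus the map $M:(z_\gamma)\mapsto n^{-j/2}\sum_\gamma C_\gamma^*z_\gamma$ satisfies $M^*M=I+O(1/n)$. The projection of $w$ onto its range has squared norm $(1+O(1/n))\|M^*w\|^2$, which is the stated formula. ∎

Let $D_k=n^{-1/2}\sum_ie_i^{\otimes k}$. This is a unit tensor for $k\ge1$, while $D_0=\sqrt n$. For $k\ge1$ with $k\ne2$, define
$$t_k=\Pi D_k,\qquad S_k(W)=n^{k/2}\langle t_k,W^{\otimes k}t_k\rangle\qquad(W\in O(n)).$$
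Since $t_k$ is $\mathfrak S_n$-invariant, $S_k(WP)=S_k(W)$.

**Lemma 4.** Any finite set of the $S_k(V)$ converges in law to independent variables $N(\tau^{k/2},k!)$. The same holds for the $S_k(U)$, with means zero.

*Proof.* We have $C_\gamma D_k=D_{k-2|\gamma|}$. Lemma 3 then gives $\|t_k-D_k\|^2=O(1/n)$ for $k\ne2$.

Let $w=t_{k_1}\otimes\dots\otimes t_{k_l}$ and $k=\sum k_i$. By (F2), (1) and Lemma 3,
$$\mathbb E\prod_iS_{k_i}(V)=(1+o(1))\,n^{k/2}\sum_j\rho^{k-2j}\|w_{(j)}\|^2=(1+o(1))\sum_\gamma\tau^{k/2-|\gamma|}\|\Pi C_\gamma w\|^2.\tag{4}$$
For $U$, the same formula holds with only the terms $|\gamma|=k/2$.

If a pair of $\gamma$ lies inside one factor, then $C_\gamma w=0$. For any other $\gamma$, contraction is a multilinear map of norm at most one, by repeated use of Cauchy–Schwarz. This has two consequences. First, all contractions of $w$ are bounded, so Lemma 3 gives
$$\|w-\Pi w\|\to0.\tag{5}$$
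Second, we may replace each $t_{k_i}$ by $D_{k_i}$ at a cost of $o(1)$.

View $\gamma$ as a multigraph on the $l$ factors. After the replacement, a connected component with $b$ factors has norm $n^{(1-b)/2}$ if it has an uncontracted position, and norm $n^{1-b/2}$ otherwise. So $\gamma$ contributes in the limit only if every component is a single factor or a pair of completely matched factors of equal order.

For such $\gamma$, applying (5) to the unpaired factors gives $\|\Pi C_\gamma w\|\to1$. Two factors of order $k_i$ can be completely matched in $k_i!$ ways. Hence (4) converges to a sum over partial pairings of factors of equal order. Each pair has weight $k_i!$ and each unpaired factor has weight $\tau^{k_i/2}$. This is Wick's formula for the stated Gaussian law, and the method of moments applies. ∎

### 6.4 Proof of Theorem 1

**Lemma 5.** Let $L_n=d\mathbb P_n/d\mathbb Q_n$ satisfy $\limsup\mathbb E_{\mathbb Q_n}L_n^2\le e^v$. Suppose that for every $\varepsilon>0$ there are $v'\in(v-\varepsilon,v]$ and statistics $Z_n$ converging in law to $N(0,v')$ under $\mathbb Q_n$ and to $N(v',v')$ under $\mathbb P_n$. Then $d_{TV}(\mathbb P_n,\mathbb Q_n)\to\Psi(v)$.

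*Proof.* Put $h(z)=e^{z-v'/2}$ and $h_M=\min(h,M)$, and let $G\sim N(0,v')$. Then
$$\limsup\mathbb E_{\mathbb Q_n}\big(L_n-h_M(Z_n)\big)^2\le e^v-2\,\mathbb E[h(G)h_M(G)]+\mathbb Eh_M(G)^2 .$$
As $M\to\infty$, the right side tends to $e^v-e^{v'}$. Every limit point of $\mathbb E_{\mathbb Q_n}|L_n-1|$ is therefore within $(e^v-e^{v'})^{1/2}$ of $\mathbb E|h(G)-1|=2\Psi(v')$. Now let $\varepsilon\to0$. ∎

We compute the limit of $\|g\|_2^2$. The sign representation of $\mathfrak S_n$ does not occur in $(\mathbb R^n)^{\otimes k}$ for $n\ge k+2$, because every basis tensor is fixed by a transposition. So (F2) and (1) give
$$\sum_{|\lambda|=k}A_\lambda(0)=(1+o(1))\frac{\tau^k}{k!}\,b_k,$$
where $b_k$ is the dimension of the space of $\mathfrak S_n$-invariants in $\mathcal T_k$.

The invariants in $(\mathbb R^n)^{\otimes k}$ have a basis indexed by the set partitions of $\{1,\dots,k\}$. By Lemma 3, the number of such partitions is $\sum_\gamma b_{k-2|\gamma|}$. In terms of exponential generating functions, this reads
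$$\exp(e^z-1)=e^{z^2/2}\sum_kb_k\frac{z^k}{k!}.$$
Thus $b_k$ counts the set partitions with no block of size two.

By Lemma 2 with $s=2$, the terms of (3) with $|\lambda|\ge K$ contribute $O(2^{-K})+o(1)$. Therefore
$$\|g\|_2^2\to\exp(e^\tau-1-\tau^2/2).$$
Apply Lemma 5 with $Z_n=\sum_{1\le k\le K,\,k\ne2}\tau^{k/2}S_k/k!$. By Lemma 4, it has the required limits with $v'=\sum_{1\le k\le K,\,k\ne2}\tau^k/k!$. This tends to $e^\tau-1-\tau^2/2$ as $K\to\infty$. ∎

### 6.5 Proof of Theorem 2

**Part 1.** By passing to subsequences, assume that $p$ is constant or tends to infinity. Let $\beta=\lim\beta_p$. We check the two hypotheses of Lemma 5 with $v=\beta\tau$.

*The second moment.* Condition on $X$. Let $E$ be its column space and $\Pi_E$ the projection onto $E$. Let $O$ be Haar distributed on the group $\mathcal K\cong O(E^\perp)$ that fixes $E$ pointwise, and let $g_E$ be the density of $VPO$.

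Unconditionally, $VPOX$ has the law of $VX$. The likelihood ratio $L$ of $VX$ to $UX$ is therefore a conditional expectation of $g_E(U)$, and $\mathbb EL^2\le\mathbb E\|g_E\|_2^2$.

In any representation, let $\Pi^{\mathfrak S}$ and $\Pi^{\mathcal K}$ project onto the invariants of $\mathfrak S_n$ and $\mathcal K$. The Plancherel sum for $\|g_E\|_2^2$ is that for $\|g\|_2^2$, with each $\|\Pi^{\mathfrak S}\|_F^2$ replaced by $\|\Pi^{\mathfrak S}\Pi^{\mathcal K}\|_F^2$. This can only decrease a term, so the same tail bound holds. The terms of degree $k$ contribute
$$(1+o(1))\frac{\tau^k}{k!}\sum_t\|\Pi^{\mathcal K}t\|^2,\tag{6}$$
where $t$ runs over an orthonormal basis of the $\mathfrak S_n$-invariants in $\mathcal T_k$.

By (F3), the $\mathcal K$-invariant tensors are spanned by $E^{\otimes k}$ and one further space for each nonempty $\gamma$. That space is obtained from $E^{\otimes(k-2|\gamma|)}$ by inserting the unit tensor $(I-\Pi_E)/\sqrt{n-\dim E}$ along each pair of $\gamma$. These spaces are mutually orthogonal up to $O(1/n)$.

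In an inner product with a traceless tensor, one inserted copy of $I-\Pi_E$ may be replaced by $-\Pi_E$, which has norm at most $\sqrt p$. So for traceless unit tensors $t$,
$$\Pi^{\mathcal K}t=\Pi_E^{\otimes k}t+O\big(\sqrt{p/n}\big).$$

For a set partition $\alpha$ with no block of size two, let $D_\alpha$ be the tensor product of the $D_{|B|}$, placed on its blocks $B$. These $b_k$ tensors are $\mathfrak S_n$-invariant, and by (5) they lie within $o(1)$ of $\mathcal T_k$. They are asymptotically orthonormal, since
$$\langle D_\alpha,D_{\alpha'}\rangle=n^{|\alpha\vee\alpha'|-(|\alpha|+|\alpha'|)/2},$$
where $|\alpha|$ counts blocks. Up to $o(1)$, the sum in (6) is therefore
$$\sum_\alpha\|\Pi_E^{\otimes k}D_\alpha\|^2=\sum_\alpha\prod_{B\in\alpha}\frac1n\sum_{i,l}(\Pi_E)_{il}^{|B|}.$$
A block of size at least three contributes at most $\|\Pi_E\|_F^2/n\le p/n\to0$. A singleton contributes $\beta(E):=\|\Pi_E\mathbf 1\|^2/n\le1$. Hence, uniformly in $E$,
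$$\|g_E\|_2^2=e^{\beta(E)\tau}+o(1).$$

If $p\to\infty$, then $\beta(E)\le1=\beta$. If $p$ is constant, the law of large numbers gives
$$\beta(E)\to\theta^2\mu^2\,\mathbf 1^{\mathsf T}(\sigma^2I+\theta^2\mu^2\mathbf 1\mathbf 1^{\mathsf T})^{-1}\mathbf 1=\beta .$$
In both cases $\limsup\mathbb EL^2\le e^{\beta\tau}$.

*The statistic.* Let $z=X\mathbf 1/\|X\mathbf 1\|$ and $e=\mathbf 1/\sqrt n$, so that $T=\sqrt n\langle e,Vz\rangle$. The law of large numbers gives $\langle e,z\rangle\to\sqrt\beta$ in probability.

The law of $V$ is invariant under conjugation. Given $z$, we may therefore write $Vz=az+\sqrt{1-a^2}\,\omega$. Here $\sqrt n\,a$ has the law of $S_1(V)$, and $\omega$ is an independent uniform unit vector in $z^\perp$. By Lemma 4, $T$ converges in law to $N(\sqrt{\beta\tau},1)$. For a Haar dictionary, it converges to $N(0,1)$.

Lemma 5 with $Z_n=\sqrt{\beta\tau}\,T$ gives $\Delta(m,p)\to\Psi(\beta\tau)$. The same two limits show that Algorithm 1 attains this value.

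**Part 2.** We need the following lemma.

**Lemma 6.** Let $X$ have $p_0$ columns. With probability $1-o(1)$, no row of $X$ vanishes and the following holds for all $w\neq0$. The vector $w^{\mathsf T}X$ has at least $(1-\theta)p_0-n/4$ zeros if and only if $w$ has exactly one nonzero entry.

*Proof.* By Hoeffding's inequality and a union bound, we may assume that every row is nonzero and has at least $(1-\theta)p_0-n/4$ zeros. Likewise, we may assume that every two rows have at most $(1-\theta)^2p_0+n/4$ common zeros.

Condition on the support of $X$. Fix $s\ge2$ rows, and $s$ columns none of which vanishes on these rows. Suppose this submatrix has $M$ nonzero entries and is annihilated by a vector with $s$ nonzero coordinates. Normalize one coordinate of the vector to $1$, and solve for one nonzero entry in each column. This parametrizes the possible submatrices smoothly by $(s-1)+(M-s)<M$ variables, so the event has probability zero.

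Thus, almost surely, every $w$ with support of size $s\ge2$ annihilates at most $s-1$ columns that do not vanish on its support. The number of zeros of $w^{\mathsf T}X$ is then at most
$$(1-\theta)^2p_0+5n/4\le(1-\theta)p_0-3n/4.\qquad∎$$

On this event, the columns of any orthogonal dictionary can be read from $p_0$ columns of $Y$. They are exactly the unit vectors $w$ for which $w^{\mathsf T}Y$ is nonnegative and has at least $(1-\theta)p_0-n/4$ zeros. Listing them in random order shows that $\Delta(m,p)\ge d_{TV}(VP,U)-o(1)$ for $p\ge p_0$.

Conversely, $VPX$ has the law of $VX$. So $\Delta(m,p)\le d_{TV}(VP,U)$ for every $p$. Part 2 now follows from Theorem 1.

**Part 3.** Multiplying the data by one more random reflection shows that $\Delta(m,p)$ is nonincreasing in $m$. Also,
$$\Delta(m,1)\le\Delta(m,p)\le d_{TV}(VP,U).$$
Let $c\to-\infty$ in part 1 with $p=1$, and let $c\to+\infty$ in Theorem 1. ∎

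### 6.6 Proof of Theorem 3

**Part 1.** The pairs $(V,VX)$ and $(V,VPX)$ have the same law. Every estimator therefore has risk at least
$$n-\mathbb E\big\|\mathbb E[V\mid VP]\big\|_F^2 .$$
Given $VP$, let $V'$ be a conditionally independent copy of $V$. Then $V'=VQ$ for a permutation matrix $Q$, and the subtracted term equals $\mathbb E\operatorname{tr}Q$. It suffices to show that $\mathbb P(\operatorname{tr}Q\ge\delta n)\to0$ for each fixed $\delta>0$.

The Fourier sums in Lemma 2 are termwise nonincreasing in $m$. So $f$ exists, and we may bound these sums by their values at $m=\lceil m_*+\varepsilon n\rceil$. At that value, $\tau=(e^{-4\varepsilon}+o(1))\log n$. Equation (3) and Lemma 2 with $s=1$ give
$$\mathbb E[\Gamma(P)e^F]=\sum_\lambda A_\lambda(1)\le e^{o(n)} .$$

Given $V$, the probability of a particular $Q$ is $f(VQ)/(n!\,g(V))$. Also $\mathbb P(g(V)<1/n)\le1/n$, since $g(V)=g(VP)$ and $VP$ has density $g$. As $\Gamma\ge0$, we obtain
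$$\mathbb P(\operatorname{tr}Q\ge\delta n)\le\frac1n+n\,\mathbb E\big[\Gamma(P)\mathbb 1_{F\ge\delta n}\big]\le\frac1n+ne^{-\delta n+o(n)}\to0 .$$

**Part 2.** We first bound the entries of $V$.

**Lemma 7.** There is an absolute constant $c_0>0$ such that, for all $m,i,j$ and $0\le x\le1$,
$$\mathbb P(|V_{ij}-\rho\delta_{ij}|\ge x)\le2e^{-c_0nx^2}.$$

*Proof.* Put $\alpha=1-2/n$. The martingale $\alpha^{m-t}(H_1\cdots H_t)_{ij}$ runs from $\rho\delta_{ij}$ to $V_{ij}$. Its increments are
$$-2\alpha^{m-t}\big(\langle y,u_t\rangle\langle u_t,e_j\rangle-\langle y,e_j\rangle/n\big),$$
where $y$ is a unit vector determined by the past.

A product of two unit linear forms in $u_t$ has subexponential norm $O(1/n)$. Since $\sum_t\alpha^{2(m-t)}\le n$, multiplying the conditional moment generating functions gives
$$\mathbb Ee^{s(V_{ij}-\rho\delta_{ij})}\le e^{Cs^2/n}\qquad\text{for }|s|\le n/C,$$
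with $C$ an absolute constant. Chernoff's bound finishes the proof. ∎

Recover the set of columns by Lemma 6, and return $I$ if this does not produce an orthonormal basis. Let $\hat v_i$ be the column with the largest $i$th coordinate. It is correct whenever $V_{ii}>e^{-\varepsilon}\rho>\max_{l\ne i}V_{il}$.

Here $\tau\ge(2e^{4\varepsilon}-o(1))\log n$, so the first inequality holds with probability $1-o(1)$ by Lemma 7. By conjugation invariance, $(V_{il})_{l\ne i}$ is a uniformly oriented vector of length at most one in $\mathbb R^{n-1}$. By the spherical cap bound, the second inequality fails with probability at most
$$n\exp\big(-(n-1)e^{-2\varepsilon}\rho^2/2\big)=o(1).$$
The expected number of wrong columns is thus $o(n)$, and each adds at most $4$ to the squared error. ∎

### 6.7 Proof of Theorem 4

*Initialization.* We have $\tau\ge(e^{4C_0}-o(1))\log n$. For $C_0$ large, Lemma 7 shows that, with probability $1-o(1)$, all entries of $V-\rho I$ are at most $\rho/5$ in absolute value. Condition on such a $V$.

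Fix $i$. Write $b=V^{\mathsf T}w_i$ and $R=(\sum_{l\ne i}b_l^2)^{1/2}/b_i$. Initially $b$ is the $i$th row of $V$, so
$$b_i>0,\qquad\max_{l\ne i}|b_l|\le b_i/4,\qquad R\le2/\rho.\tag{7}$$

*The iteration.* Each $z$ equals $V\xi$, where $\xi$ has independent bounded centered entries. Their third moment is six times the third central moment of $X_{11}$, namely
$$6\Big(\frac{15}4\theta-\frac{21}2\theta^2+\frac{27}4\theta^3\Big)=\kappa\ne0 .$$
Thus $\mathbb E[\langle b,\xi\rangle^2\xi_l]=\kappa b_l^2$. Before normalization, the new vector $b$ has coordinates $b_l^2+\zeta_l$. Each $\zeta_l$ is an average of $N$ independent centered variables of subexponential norm $O_\theta(1)$.

Set $\delta=\rho/(500\sqrt{\log n})$. Every round uses fresh samples. For $C_1$ large, Bernstein's inequality therefore gives $\|\zeta\|_\infty\le\delta/\sqrt n$ for all $i$ and all rounds, with probability $1-o(1)$.

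Assume (7). Then $b_i^{-2}=1+R^2\le5/\rho^2$, so $\|\zeta\|_\infty\le b_i^2/100$. The new $i$th coordinate is positive, and the absolute ratio of any other coordinate to it is at most $(1/16+1/100)/0.99<1/4$. The new value of $R$ is at most
$$\frac{R/4+\delta(1+R^2)}{0.99}\le\frac R2+2\delta,$$
where we used $\delta R\le1/250$. So (7) is preserved. After the last round,
$$\|b-e_i\|\le R\le\frac2{\rho n^2}+4\delta\le\frac1{100\sqrt{\log n}} .$$

*Rounding.* Let $x_j$ be the coefficient vectors in the final batch. By Hoeffding's inequality, two statements hold for all $i,j$ with probability $1-o(1)$. First, $|\langle b-e_i,x_j-\mathbb Ex_j\rangle|\le1/8$. Second, the average of row $i$ is within $1/8$ of $\theta\mu$. Together they give
$$\big|\langle w_i,y_j-\bar y\rangle+\theta\mu-X_{ij}\big|\le3/8 .$$
Nonzero entries of $X$ are at least $1$, so $J_i=\{j:X_{ij}=0\}$.

The space $\{x_j:j\in J_i\}^\perp$ contains $e_i$. By Lemma 6, it contains no vector with two or more nonzero entries, so it is spanned by $e_i$. Since $b_i>0$, step 4 returns $\hat v_i=Ve_i$. Hence $\hat V=V$ and $\hat X=X$.

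Step 4 costs $O(n^3)$ operations for each $i$, and the remaining steps cost $O(n^2p)$. ∎
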